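\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}

\title{\bf A Short Proof of the Excess Risk Bound for\\
Fair Sufficient Representation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fair representation should keep what the predictors say about a response and
discard what they reveal about a sensitive attribute. Zhou, Ip and Huang (2025)
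estimate such a representation with ReLU networks and state an excess risk bound
of order $n^{-\beta/(2\beta+p)}$. In this paper, we give a short proof of this
rate, with no logarithmic loss, under their assumptions on the data and the
target. We write the objective as an integral over half-spaces, which reduces the
statistical error to the Vapnik--Chervonenkis inequality for sets, and we build
the approximating network directly from lookup tables. Our network size exceeds
the one printed in the original statement by a logarithmic factor. We show that
the printed size is too small for general smooth targets, and that it suffices
when the target is an unconstrained minimizer and the predictors have no atoms.
\end{abstract}

\noindent{\it Keywords: Deep neural networks, distance covariance, excess risk,
fair representation, VC dimension.}

\section{Introduction}

Predictions that affect people should not be driven by attributes such as gender
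or race. One remedy is to pass the predictors through a representation that is
nearly independent of these attributes (Zemel et al., 2013). The representation
must also remain informative, a requirement formalized by sufficient dimension
reduction (Li, 1991). The Fair Sufficient Representation Learning (FSRL) method of
Zhou et al.\ (2025) weighs the two requirements in one objective, built from
distance covariance and energy distance. Its main guarantee, their Theorem~2, is
an excess risk bound of order $n^{-\beta/(2\beta+p)}$ for a $\beta$-smooth target
and $p$ predictors.

Existing analyses treat the empirical objective as a $U$-process. Following Huang
et al.\ (2024), Zhou et al.\ combine a randomization theorem for $U$-processes, a
maximal inequality and covering number estimates, once for distance covariance and
again for energy distance. Jiao et al.\ (2026) describe the same route for
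distance covariance. Ni and Huo (2024) bound both statistics by a Gaussian
complexity, which must then be estimated for networks. For the approximation
error, Zhou et al.\ quote a theorem of Jiao et al.\ (2023) that carries
logarithmic overheads. The sharp approximation rate is due to Shen et al.\ (2022)
for $\beta\le1$ and to Nagler (2026) for all $\beta$. Nagler's construction uses
higher-order differences of Taylor coefficients, Hermite interpolation and median
smoothing.

In this paper, we prove the FSRL rate from two observations. First, the objective
is an integral, over half-spaces, of polynomials in the probabilities of a few
events. One application of the VC inequality therefore controls all its terms, and
no $U$-process theory is needed. Second, the objective is continuous under bounded
pointwise convergence. We may therefore approximate with threshold units, which
perform exact integer arithmetic, and no network approximation theorem needs to be
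quoted.

The ingredients have earlier sources. The half-space formula is in Lyons (2013)
for distance covariance, and in Baringhaus and Franz (2004) and Gerber et al.\
(2023) for energy distance. Mohammadigohari and M\"ucke (2026) use a related
reduction to threshold sets. From Yarotsky (2017) we take the temporary use of
discontinuous units, the recursion for the square, and the idea of a small
dictionary of local remainders. Digit extraction goes back to Bartlett et al.\
(1998), and tables of the kind used below appear in Lu et al.\ (2021). The
approximation rate itself is not new: Nagler obtains it in the uniform norm and
with bounded weights.

The rest of the paper proceeds as follows. Section~2 defines the estimator.
Section~3 states the bound and explains how our network size differs from the
printed one. Section~4 concludes, and the Appendix contains the proofs.

\section{Nonparametric Estimation of Representation}

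\subsection{Population objective function}

Let $(X,Y,A)\in\mathbb R^p\times\mathbb R^q\times\mathbb R^m$ be the predictors,
the response and the sensitive attribute, and let $\gamma\sim N(0,I_d)$ be
independent of them. For independent copies $(U_i,V_i)$ of a pair $(U,V)$, put
\[
\delta_V=\|V_1-V_2\|-\|V_1-V_3\|-\|V_2-V_4\|+\|V_3-V_4\|.
\]
The (squared) distance covariance and the energy distance are
\begin{equation}\label{VD}
\mathbb V[U,V]=\E\big(\|U_1-U_2\|\,\delta_V\big),\qquad
\mathbb D[U,V]=\E\big(2\|U_1-V_2\|-\|U_1-U_2\|-\|V_1-V_2\|\big).
\end{equation}
For $\alpha\in(0,1]$ and $\lambda\ge0$, the FSRL objective of a map
$R:\mathbb R^p\to\mathbb R^d$ is
\[
\cL(R)=-\alpha\mathbb V[R(X),Y]+(1-\alpha)\mathbb V[R(X),A]
+\lambda\mathbb D[R(X),\gamma].
\]

\subsection{Empirical objective function}

Given $n\ge4$ independent copies of $(X,Y,A,\gamma)$, the empirical objective
$\cL_n$ replaces each expectation in \eqref{VD} by an average over all tuples of
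distinct sample indices. These averages are the unbiased $U$-statistics used in
FSRL.

Fix a fully connected architecture with activation $\sigma(z)=\max(z,0)$, with
$\cD$ hidden layers and $\cS$ parameters. Let $w$ and $\cW$ be its smallest and
largest hidden widths. Let $\bR$ be the class of maps it computes that satisfy
$\sup_{x\in[0,1]^p}\|R(x)\|\le\cB$. The estimator $\hat R$ minimizes $\cL_n$ over
$\bR$. If the minimum is not attained, any measurable choice within $1/n$ of the
infimum will do.

\section{Convergence Analysis}

\begin{definition}
Let $\beta=k+a$, with $k\ge0$ an integer and $a\in(0,1]$. The class
$\cH^\beta(B)$ consists of the functions on $[0,1]^p$ whose partial derivatives of
order at most $k$ are bounded by $B$, and whose partial derivatives of order $k$
are $a$-H\"older with constant $B$.
\end{definition}

\begin{assumption}\label{A1}
The components of the target $R_0$ belong to $\cH^\beta(B_0)$.
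\end{assumption}

\begin{assumption}\label{A2}
Almost surely, $X\in[0,1]^p$, $\|Y\|\le B_1$ and $\|A\|\le B_2$.
\end{assumption}

\begin{assumption}\label{A3}
$\cB>\sqrt d\,B_0$ and $C_0\le\cD\le w$, where $C_0=C_0(p,d,\beta)$ is a
sufficiently large constant.
\end{assumption}

Assumptions \ref{A1} and \ref{A2} are those of Zhou et al. They take
$R_0=\operatorname{argmin}\cL$ without specifying the domain of minimization. The
theorem below holds for every $R_0$ satisfying Assumption~\ref{A1}, minimizer or
not. Constants $C,c>0$ may depend on the dimensions and on
$\beta,\lambda,B_0,B_1,B_2,\cB$, but not on $n$, the architecture or the law of
the data. Write
\[
r_n=n^{-\beta/(2\beta+p)},\qquad v_n=n^{p/(2\beta+p)},\qquad\text{so that}\qquad
v_n^{-\beta/p}=\sqrt{v_n/n}=r_n .
\]

\begin{theorem}[Non-asymptotic error bound]\label{main}
Under Assumptions \ref{A1}--\ref{A3},
\begin{equation}\label{bound}
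\E\{\cL(\hat R)-\cL(R_0)\}\le
C(w^2\cD^2\log w)^{-\beta/p}+C\sqrt{\cD\cS\log\cS/n}.
\end{equation}
In particular, if $w\asymp\cW$ and $\cD\cS\log\cS\asymp v_n$, then
$\E\{\cL(\hat R)-\cL(R_0)\}\le O(n^{-\beta/(2\beta+p)})$.
\end{theorem}

The network orders printed in Assumption~3 of Zhou et al.\ amount to
\begin{equation}\label{printed}
\cD=O(\log n\log\log n),\qquad \cW=O(\sqrt{v_n}),\qquad \cS=O(v_n/\log^4n).
\end{equation}
Theorem~\ref{main} gives their rate within the printed depth and width, on taking
$\cD\asymp\log n\log\log n$ and $\cS\asymp v_n/(\log^2n\log\log n)$. It also gives
their rate within the printed width and size, on taking $\cD\asymp\log^3n$ and
$\cS\asymp v_n/\log^4n$.

If all three orders in \eqref{printed} are imposed, the statistical error is
$o(r_n)$. Our proof then gives the rate whenever $\bR$ contains a map within
$O(r_n)$ of $R_0$. The original proof asserts that such a map exists, but it
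checks only the depth and width of its approximant, not the size. The next result
shows that this gap cannot be closed using the smoothness of $R_0$, which is the
only property of $R_0$ that the original proof uses.

\begin{proposition}\label{lower}
Let $d=q=m=1$, $\alpha=1/5$ and $\lambda=0$. For every architecture there is a law
satisfying Assumption~\ref{A2}, with $B_1=B_2=1$, under which a minimizer $R_0$ of
$\cL$ over $\cH^\beta(B_0)$ satisfies
\[
\cL(R)-\cL(R_0)\ge c\,(\cD\cS\log\cS)^{-\beta/p}\qquad\text{for all }R\in\bR.
\]
Under \eqref{printed}, the right side is at least of order
$r_n(\log^2n/\log\log n)^{\beta/p}$.
\end{proposition}

If $R_0$ is an unconstrained minimizer, its optimality can make up for the missing
parameters. Some lower bound on the width is of course still needed. The one below
holds, with $\kappa=3$, for equal hidden widths when the depth and size attain the
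orders in \eqref{printed}.

\begin{proposition}\label{atomless}
Suppose that Assumptions \ref{A1}--\ref{A3} and \eqref{printed} hold, and that
$w\ge\sqrt{v_n}/\log^\kappa n$ for a fixed $\kappa$. If $R_0$ minimizes $\cL$ over
all bounded measurable maps and $X$ has no atoms, then
$\E\{\cL(\hat R)-\cL(R_0)\}=o(n^{-\beta/(2\beta+p)})$.
\end{proposition}

We neither prove nor disprove the bound under all three printed orders for an
unconstrained minimizer when $X$ has atoms. The original argument does not
establish that case either. Theorem~\ref{main} covers it with the adjusted size.
The theorem is proved in Section~A.1, independently of the two propositions.

\section{Conclusion}

We have derived the FSRL rate from three classical facts: the VC inequality, the
VC dimension of ReLU networks, and the entropy of H\"older balls. For hidden
layers of comparable width, the quantity to tune is $\cD\cS\log\cS$, which should
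be of order $n^{p/(2\beta+p)}$. The half-space argument applies equally to other
linear combinations of distance covariances and energy distances of bounded
representations.

\appendix
\numberwithin{equation}{section}
\section{Technical Results}

We use the following published results.
\begin{itemize}
\item[(F1)] Let $P_n$ be the empirical law of $n$ independent draws from $P$. Over
a countable class of events of VC dimension at most $v$, where $v\ge1$, we have
$\E\sup_E|P_n(E)-P(E)|\le C\sqrt{v/n}$ (Vershynin, 2018, Theorem~8.3.23).
\item[(F2)] As $f$ ranges over the real-valued ReLU networks of a fixed
architecture with $\cD$ hidden layers and at most $\cS$ parameters, the sets
$\{f>0\}$ have VC dimension at most $C\cD\cS\log\cS$ (Bartlett et al., 2019,
Theorem~7).
\item[(F3)] For every $\varepsilon>0$, the class $\cH^\beta(B)$ is covered by at
most $\exp(C\varepsilon^{-p/\beta})$ uniform balls of radius $\varepsilon$, where
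$C=C(p,\beta,B)$. This is the Kolmogorov--Tikhomirov bound (van der Vaart and
Wellner, 1996, Theorem~2.7.1).
\end{itemize}

\subsection{Proof of Theorem \ref{main}}

Subtract from $\cL$ and $\cL_n$ their values at the zero map. This changes neither
$\hat R$ nor the excess risk, and we keep this normalization from now on. Then
$\cL(R)=\E\ell_R$, and $\cL_n(R)$ is the average of $\ell_R$ over quadruples of
distinct indices, where
\[
\ell_R=\omega\|R(X_1)-R(X_2)\|+2\lambda\big(\|R(X_1)-\gamma_2\|-\|\gamma_2\|\big),
\qquad \omega=-\alpha\delta_Y+(1-\alpha)\delta_A-\lambda .
\]
Since $|\omega|\le C$, the triangle inequality gives $|\ell_R|\le C$ for
$R\in\bR$, although $\gamma$ is unbounded. For bounded maps $R,R'$ it also gives
\begin{equation}\label{lip}
|\cL(R)-\cL(R')|\le C\,\E\|R(X)-R'(X)\|.
\end{equation}
By the definition of $\hat R$,
\begin{equation}\label{split}
\cL(\hat R)-\cL(R_0)\le\Big\{\inf_{\bR}\cL-\cL(R_0)\Big\}
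+2\sup_{\bR}|\cL_n-\cL| .
\end{equation}
We bound the two terms in turn.

\subsubsection{The Approximation Error}

Put $K=\lfloor2w/C_0\rfloor$ and $J=\lfloor2\cD/C_0\rfloor$, so that
$2\le J\le K$. Call a map \emph{realizable} if it is computed by a network of
width $O(K)$ and depth $O(J)$ whose units are ReLUs or thresholds
$\one\{z\ge0\}$. The implied constants below depend only on $p,d,\beta$, and we
choose $C_0$ so large that all these networks fit in the architecture of $\bR$.
The identity $z=\sigma(z)-\sigma(-z)$ carries a value through a layer. Hence we
can pad networks, and can compose or run in parallel a bounded number of
realizable maps.

\begin{lemma}\label{approx}
Let $b=\cB/\sqrt d$.
\begin{itemize}
\item[(a)] If $F:[0,1]^p\to[-b,b]^d$ is realizable, then $\inf_\bR\cL\le\cL(F)$.
\item[(b)] Some realizable $\tilde R:[0,1]^p\to[-B_0,B_0]^d$ satisfies
$\sup\|\tilde R-R_0\|\le C(K^2J^2\log K)^{-\beta/p}$.
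\end{itemize}
\end{lemma}

\begin{proof}
(a) Replace each threshold by $\sigma(tz+1)-\sigma(tz)$, and clip the outputs to
$[-b,b]$ with one more layer. This gives $F_t\in\bR$. The replacement is exact
unless $-1/t<z<0$. At a fixed $x$ the original network evaluates only finitely
many thresholds, so $F_t(x)=F(x)$ for all large $t$. Dominated convergence and
\eqref{lip} give $\cL(F_t)\to\cL(F)$.

(b) Fix an integer $r\ge5\max(1,\beta/p)$. We need three operations.

\emph{Digits.} For $0\le z<K$ we have
$\lfloor z\rfloor=\sum_{j=1}^{K-1}\one\{z\ge j\}$. Repeating this with
$K(z-\lfloor z\rfloor)$ yields one base-$K$ digit per layer. After rescaling, the
integer part on $[0,K^r)$ is therefore realizable. So is division with remainder
by a fixed integer in this range.

\emph{Polynomials.} Let $h(z)=z(1-z)$, and let $I$ be its piecewise linear
interpolant at the points $j/K$, which takes one layer of width $K$. On $[0,1)$,
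\[
h(z)=I(z)+K^{-2}h(Kz-\lfloor Kz\rfloor).
\]
Iterating $r$ times computes $h$ within $K^{-2r}$. Rescaling gives squares, and
$4yz=(y+z)^2-(y-z)^2$ gives products. Thus any fixed polynomial on a fixed box is
realizable up to an error $CK^{-r}$.

\emph{Tables.} Every map $T:\{0,\dots,K^2J^2-1\}\to\{0,\dots,K^r-1\}$ is
realizable. To see this, split the argument into integers $(i,j,k,l)$ with
$0\le i,j<K$ and $0\le k,l<J$. Set $\bar T(i,j,k)=\sum_lT(i,j,k,l)K^{rl}$, which
is less than $M=K^{rJ}$. Then
\begin{align*}
\bar T(i,j,k)&=\sum_{k'<J}\sum_{j'<K}
 \sigma\big(\bar T(i,j',k')-M|j-j'|-M|k-k'|\big),\\
T(i,j,k,l)&=\sum_{l'<J}\sigma\big(T(i,j,k,l')-M|l-l'|\big).
\end{align*}
Every function of $i$ is a linear combination of the $K$ units $\one\{i\ge i'\}$.
So each inner sum in the first line takes two layers of width $O(K)$, and the
outer sum is accumulated over $2J$ layers. The second sum is accumulated while the
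$rJ$ digits of $\bar T(i,j,k)$ are read off. This proves the claim. By rounding, a
table of at most $K^2J^2$ real numbers in $[-C,C]$ is realizable up to an error
$CK^{-r}$.

Now let $f$ be a component of $R_0$ and let $N=\lfloor(KJ)^{2/p}\rfloor$. Write
$x=(i+u)/N$, where $i=\min(\lfloor Nx\rfloor,N-1)$ coordinatewise and
$u\in[0,1]^p$. Both $i$ and $u$ are realizable functions of $x$. Taylor expansion
at $i/N$, with multi-indices $s$, gives
\[
f(x)=\sum_{|s|<\beta}c_{i,s}u^s+N^{-\beta}g_i(u),\qquad |c_{i,s}|\le B_0 .
\]
All derivatives of $g_i$ of order less than $\beta$ vanish at $0$, and those of
top order are H\"older with constant $B_0$. Hence $g_i\in\cH^\beta(C)$. By (F3),
there are bounded functions $\phi_0,\dots,\phi_{K-1}$ such that each $g_i$ is
uniformly within $C(\log K)^{-\beta/p}$ of some $\phi_{j(i)}$. Round $u$ down to a
point $\bar u$, in the same way, on the grid with $\lfloor K^{1/p}\rfloor$ cells
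per side. This changes $g_i(u)$ by at most
$CK^{-\min(\beta,1)/p}\le C(\log K)^{-\beta/p}$. Therefore
\begin{equation}\label{local}
\sum_{|s|<\beta}c_{i,s}u^s+N^{-\beta}\phi_{j(i)}(\bar u)
\end{equation}
is within $CN^{-\beta}(\log K)^{-\beta/p}\le C(K^2J^2\log K)^{-\beta/p}$ of
$f(x)$.

The maps $i\mapsto c_{i,s}$ and $i\mapsto j(i)$ are tables with $N^p\le K^2J^2$
entries, the latter integer-valued and so computed exactly. The map
$(j,\bar u)\mapsto\phi_j(\bar u)$ is a table with at most $K^2$ entries. The sum
in \eqref{local} is a fixed polynomial in the coefficients and $u$. So
\eqref{local} is realizable up to an error
$CK^{-r}\le C(K^2J^2\log K)^{-\beta/p}$. Clip the result to $[-B_0,B_0]$ and treat
the $d$ components in parallel.
\end{proof}

\subsubsection{The Statistical Error}

\begin{lemma}\label{stat}
Under Assumption~\ref{A2}, for every architecture,
$\E\sup_\bR|\cL_n-\cL|\le C\sqrt{\cD\cS\log\cS/n}$.
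\end{lemma}

\begin{proof}
Both objectives are continuous in the network parameters, so we may take $\bR$ to
be countable. Let $P$ and $P_n$ be the true and empirical laws of
$(X,Y,A,\gamma)$. Let $\bar\cL_n(R)$ be the average of $\ell_R$ over all $n^4$
quadruples, that is, the objective $\cL(R)$ computed under $P_n$. At most a
fraction $6/n$ of the quadruples repeat an index, so $|\cL_n-\bar\cL_n|\le C/n$ on
$\bR$.

Give the half-spaces $H=\{z\in\mathbb R^k:u\cdot z>t\}$ the measure
$dH=c_k\,du\,dt$, where $du$ is the uniform probability on the unit sphere and
$1/c_k=\int|u_1|\,du$. Then
\begin{equation}\label{crofton}
\|z-z'\|=c_k\int|u\cdot(z-z')|\,du=\int|\one_H(z)-\one_H(z')|\,dH .
\end{equation}
For $\{0,1\}$-valued variables, substituting $|z-z'|=z+z'-2zz'$ in \eqref{VD}
gives $\mathbb V[U,V]=4\operatorname{Cov}(U,V)^2$ and
$\mathbb D[U,V]=2(\E U-\E V)^2$. By \eqref{crofton} and Fubini's theorem, under
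either law $Q\in\{P,P_n\}$,
\begin{align}
\mathbb V[R(X),Y]&=4\iint\big\{Q(R(X)\in H,\,Y\in G)
   -Q(R(X)\in H)\,Q(Y\in G)\big\}^2\,dH\,dG,\label{Vhalf}\\
\mathbb D[R(X),\gamma]&=2\int\big\{Q(R(X)\in H)-Q(\gamma\in H)\big\}^2\,dH,
   \label{Dhalf}
\end{align}
and \eqref{Vhalf} also holds with $A$ in place of $Y$.

If the offset of $H$ satisfies $|t|>\cB$, then $\one_H(R(X))=\one_H(0)$, so $H$
contributes nothing to the normalized objective. Likewise $G$ contributes nothing
if its offset exceeds $\max(B_1,B_2)$ in absolute value. The remaining half-spaces
have measure at most $C$.

Fix $H$ and $G$. Every event in \eqref{Vhalf} and \eqref{Dhalf} has the form $T$
or $\{u\cdot R(X)-t>0\}\cap T$, where the event $T$ does not depend on $R$. The
function $u\cdot R-t$ is a real-valued network with the same hidden layers as $R$,
and intersecting with a fixed event does not increase VC dimension. By (F1) and
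(F2), each of these probabilities therefore has expected uniform deviation at most
$C\sqrt{\cD\cS\log\cS/n}$. The integrands are fixed polynomials in numbers from
$[0,1]$, hence Lipschitz, so they obey the same bound. Moving the supremum and the
expectation inside the integrals gives this bound for
$\E\sup_\bR|\bar\cL_n-\cL|$.
\end{proof}

Lemma~\ref{approx} and \eqref{lip} bound the first term of \eqref{split}, since
$K\asymp w$ and $J\asymp\cD$. Lemma~\ref{stat} bounds the second. This proves
\eqref{bound}. If $w\asymp\cW$, then $\cS\asymp w^2\cD$ and $\log\cS\asymp\log w$,
so $w^2\cD^2\log w\asymp\cD\cS\log\cS$. When this quantity is of order $v_n$, both
terms of \eqref{bound} are of order $r_n$. Theorem~\ref{main} follows. \qed

\subsection{Proof of Proposition \ref{lower}}

Let $v\asymp\cD\cS\log\cS$ be an integer bounding the VC dimension in (F2), and
let $M$ be a large constant integer multiple of $v$. Choose points $x_j^\pm$,
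$0\le j\le M$, in $[0,1]^p$ at mutual distances at least $cM^{-1/p}$. For a set
$E$, put $b_j=\one_E(x_j^+)-\one_E(x_j^-)$ and $\bar b=M^{-1}\sum_{j=1}^Mb_j$.

By Sauer's lemma, the sets $E=\{R\in H\}$, over all $R\in\bR$ and all $H$, produce
at most $(2eM/v)^v$ vectors $(b_1,\dots,b_M)$. Swap the labels within each pair
independently at random. For each vector, Hoeffding's inequality shows that
$|\bar b|>1/2$ has probability at most $2e^{-M/8}$. By the union bound, we can fix
the labels so that $|\bar b|\le1/2$ for all these sets.

Let $X$ equal each of $x_0^\pm$ with probability $1/4$, and there set $Y=\pm1$ and
$A=\mp1$. Let $X$ equal each other $x_j^\pm$ with probability $1/(4M)$, and there
set $A=\pm1$ and let $Y$ be a fair random sign. Then
$\operatorname{Cov}(\one_E(X),Y)=b_0/4$ and
$\operatorname{Cov}(\one_E(X),A)=(\bar b-b_0)/4$. For a $\pm1$-valued $V$, formula
\eqref{Vhalf} reads $\mathbb V[U,V]=2\int\operatorname{Cov}(\one_H(U),V)^2dH$.
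Hence, with $E=\{R\in H\}$,
\[
\cL(R)=\frac1{40}\int\big\{4(\bar b-b_0)^2-b_0^2\big\}\,dH .
\]
For $R\in\bR$ the integrand is nonnegative, because $b_0\in\{0,\pm1\}$ and
$|\bar b|\le1/2$. On the other hand, a sum of disjoint rescaled smooth bumps gives
$f\in\cH^\beta(B_0)$ with $f(x_j^\pm)=\pm\eta$ for all $j$, where
$\eta=cM^{-\beta/p}$. For $f$ we have $\bar b=b_0$ for every $H$, and $b_0^2=1$ on
a set of measure $2\eta$. So $\cL(f)=-\eta/20$. A minimizer $R_0$ over
$\cH^\beta(B_0)$ exists by compactness and \eqref{lip}, and
$\cL(R_0)\le-\eta/20$. \qed

\subsection{Proof of Proposition \ref{atomless}}

Under \eqref{printed}, Lemma~\ref{stat} makes the statistical error $o(r_n)$, so
only the first term of \eqref{split} remains. For a smooth objective, optimality
of $R_0$ would make this term quadratic in the approximation error, as in Ge et
al.\ (2026). Our objective is not smooth, so we first smooth it with a small
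noise.

Since $P(X_1=X_2)=0$, Fubini's theorem gives a direction $\theta$ for which
$\theta\cdot X$ has no atoms. Cut the cube along $\theta$ into $K$ slabs of
probability $1/K$. Let $\xi(x)=\xi_j$ on the $j$th slab, where the $\xi_j$ are
independent and uniform on the unit ball of $\mathbb R^d$. Every outcome of $\xi$
is a realizable map. For $\tau>0$ put $\zeta=\tau(\xi_1-\xi_2)$,
$\varphi(z)=\E\|z+\zeta\|$, $\psi(z)=\E\|z-\gamma\|-\E\|\gamma\|$, and
\[
\Lambda(R)=\E\big[\omega\,\varphi(R(X_1)-R(X_2))\big]+2\lambda\,\E\psi(R(X)).
\]
One-dimensional projections of $\zeta$ and $\gamma$ have densities bounded by
$C/\tau$ and $C$. By the first equality in \eqref{crofton}, $\nabla\varphi$ is
therefore $(C/\tau)$-Lipschitz and $\nabla\psi$ is $C$-Lipschitz. The noise is
centered, and $X_1,X_2$ share a slab with probability $1/K$. So for every bounded
$R$,
\begin{equation}\label{noise}
|\E_\xi\cL(R+\tau\xi)-\Lambda(R)|\le\Delta:=C(\tau^2+\tau/K).
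\end{equation}
In particular $\Lambda(R)\ge\cL(R_0)-\Delta$, since $R_0$ is a minimizer.

We next show that $\Lambda(R_0)\le\cL(R_0)$. Note that
$\E(\omega\mid X_1)=\E(\omega\mid X_2)=-\lambda$. As $\cL$ is bounded below, every
Borel set $E$ and unit vector $e$ satisfy
\begin{align*}
0\le\lim_{t\to\infty}\cL(te\one_E)/t
&=\E\big[\omega|\one_E(X_1)-\one_E(X_2)|\big]+2\lambda P(X\in E)\\
&=-2\,\E\big[\omega\one_E(X_1)\one_E(X_2)\big].
\end{align*}
By \eqref{crofton} and the symmetry of $\zeta$,
\[
\varphi(z)-\|z\|=c_d\int\E\big(|u\cdot\zeta|-|u\cdot z|\big)_+\,du .
\]
Also $(s-|y-y'|)_+=\int\one_{[t,t+s]}(y)\one_{[t,t+s]}(y')\,dt$. Thus
$\Lambda(R_0)-\cL(R_0)$ is an integral, against a positive measure, of terms
$\E[\omega\one_E(X_1)\one_E(X_2)]\le0$, as claimed.

Take $\tilde R$ from Lemma~\ref{approx}. Then
$\eta=\sup\|\tilde R-R_0\|=O(r_n(\log n)^{2\kappa\beta/p})$. For $\tau\le1$, the
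Lipschitz bounds on the gradients give
\[
\Lambda(\tilde R)\le2\Lambda(R_0)-\Lambda(2R_0-\tilde R)+C\eta^2/\tau
\le\cL(R_0)+\Delta+C\eta^2/\tau .
\]
By \eqref{noise}, some outcome of $\xi$ satisfies
\[
\cL(\tilde R+\tau\xi)-\cL(R_0)\le C(\tau^2+\tau/K+\eta^2/\tau).
\]
Choose $\tau=r_nn^\epsilon$ with a small fixed $\epsilon>0$. The right side is
then $o(r_n)$. For large $n$ we have $B_0+\tau\le\cB/\sqrt d$, so
Lemma~\ref{approx}(a) applies to $\tilde R+\tau\xi$ and completes the proof. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Baringhaus, L. and C. Franz (2004). On a new multivariate two-sample test.
\emph{Journal of Multivariate Analysis} 88, 190--206.
\item Bartlett, P. L., N. Harvey, C. Liaw, and A. Mehrabian (2019). Nearly-tight
VC-dimension and pseudodimension bounds for piecewise linear neural networks.
\emph{Journal of Machine Learning Research} 20(63), 1--17.
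\item Bartlett, P. L., V. Maiorov, and R. Meir (1998). Almost linear VC-dimension
bounds for piecewise polynomial networks. \emph{Neural Computation} 10,
2159--2173.
\item Ge, Y., S. Wu, and J. Huang (2026). Learning deep sufficient representation
with privacy guarantee. arXiv:2612.22609.
\item Gerber, P. R., T. Jiang, Y. Polyanskiy, and R. Sun (2023). Density
estimation using the perceptron. arXiv:2312.17701.
\item Huang, J., Y. Jiao, X. Liao, J. Liu, and Z. Yu (2024). Deep dimension
reduction for supervised representation learning. \emph{IEEE Transactions on
Information Theory}. arXiv:2006.05865.
\item Jiao, Y., G. Shen, Y. Lin, and J. Huang (2023). Deep nonparametric
regression on approximate manifolds: Nonasymptotic error bounds with polynomial
prefactors. \emph{Annals of Statistics} 51, 691--716.
\item Jiao, Y., P. Wu, J. Z. Yang, and P. Zhang (2026). Error analysis of deep
learning. arXiv:2611.23321.
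\item Li, K.-C. (1991). Sliced inverse regression for dimension reduction.
\emph{Journal of the American Statistical Association} 86, 316--327.
\item Lu, J., Z. Shen, H. Yang, and S. Zhang (2021). Deep network approximation
for smooth functions. \emph{SIAM Journal on Mathematical Analysis} 53, 5465--5506.
\item Lyons, R. (2013). Distance covariance in metric spaces. \emph{Annals of
Probability} 41, 3284--3305.
\item Mohammadigohari, M. and N. M\"ucke (2026). Brownian heads for deep ReLU
representations: Activation mass and the cost of same-sample selection.
arXiv:2609.21422.
\item Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural
networks. arXiv:2610.22693.
\item Ni, Y. and X. Huo (2024). A uniform concentration inequality for
kernel-based two-sample statistics. arXiv:2405.14051.
\item Shen, Z., H. Yang, and S. Zhang (2022). Optimal approximation rate of ReLU
networks in terms of width and depth. \emph{Journal de Math\'ematiques Pures et
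Appliqu\'ees} 157, 101--135.
\item van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and
Empirical Processes}. Springer.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge
University Press.
\item Yarotsky, D. (2017). Error bounds for approximations with deep ReLU
networks. \emph{Neural Networks} 94, 103--114.
\item Zemel, R., Y. Wu, K. Swersky, T. Pitassi, and C. Dwork (2013). Learning fair
representations. In \emph{International Conference on Machine Learning}, 325--333.
\item Zhou, X., C. Y. Ip, and J. Huang (2025). Fair sufficient representation
learning. arXiv:2504.01030.
\end{list}}

\end{document}
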